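# THE PROBIT LIMIT OF RISK MINIMIZATION FOR BINARY CHOICE WITH UNRESTRICTED VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

This paper determines what a Gibbs posterior built on the classification error estimates when its prior does not cap the number of selected variables. The candidates are a fixed set of regressors and lagged choices from an ergodic time series, together with about $N^a$ irrelevant regressors, where $N$ is the sample size and $a>1$. Although it uses no probability model, the posterior ends up fitting one. It selects on the order of $N/\ln N$ irrelevant regressors, whose weighted sum acts as a normal disturbance. The other coefficients converge to the pseudo-true value of a probit model with an explicit misclassification rate. Beyond an explicit phase boundary, the posterior degenerates into coin tossing instead. We find the limits of the risk, training error, and model size, and prove the same probit limit for penalized maximum score. At any fixed temperature, the posterior is risk consistent if and only if the cap is $o(N/\ln N)$.

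## 1. INTRODUCTION

Let $y_t\in\{0,1\}$ be a stationary series of choices, to be predicted by a rule $I[b'z_t>0]$, where $z_t$ lists a constant, some lagged choices, and many exogenous variables. The textbook way to obtain $b$ is to fit the dynamic probit model

$$y_t=I[b'z_t+u_t>0],\qquad u_t\sim N(0,\sigma^2). \tag{1}$$

When (1) is false, this need not produce a good rule. Jiang and Tanner (2010) therefore replace the log likelihood in Bayes' formula by a negative multiple of the number of classification errors. They prove that the resulting Gibbs posterior has nearly optimal risk at every fixed temperature, even when the number of candidate variables is a large power of $N$.

Their prior is truncated at a model size $v=o(\sqrt N/\ln N)$, whereas their penalized estimator needs no such cap. One might expect the cap to be dispensable, since a Bayesian analysis already penalizes large models. What, then, does the Gibbs posterior estimate when the cap is removed?

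We show that it estimates a probit model. The posterior builds the disturbance $u_t$ of (1) out of irrelevant regressors, and chooses its variance and the remaining coefficients by quasi-maximum likelihood. The temperature and the prior on model size determine only a misclassification rate in this quasi-likelihood. The cap is therefore what keeps the method independent of a likelihood.

## 2. FORMULATION AND THE LIMITING CRITERION

Write $z_t'=(w_t',\xi_t')$. The *core* $w_t'=(1,x_{1t},x_{2t}',y_{t-1},\ldots,y_{t-J})$ has fixed dimension $d$, and $\xi_t$ contains $K=K_N$ irrelevant regressors. The procedures are not told which variables are irrelevant. Split $b'=(\theta',\beta')$ accordingly, with

$$\theta\in\Theta=[-C_0,C_0]\times\{\pm1\}\times[-C,C]^{d-2},\qquad b\in\bar\Omega=\Theta\times[-C,C]^K.$$

This is the parameter space of Jiang and Tanner (2010), except that the intercept may have its own bound. The data are $(y_t,z_t)_{t=1}^N$. The loss and the two risks are

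$$\ell_t(b)=|y_t-I[b'z_t>0]|,\qquad R(b)=\mathrm E\,\ell_t(b),\qquad R_N(b)=N^{-1}\sum_{t=1}^N\ell_t(b).$$

We write $R(\theta)$ when $\beta=0$, and put $R^*=\min_\Theta R(\theta)$.

Let $\tilde y_t=2y_t-1$, and let $\zeta$ be an independent standard normal variable, with distribution function $\Phi$ and density $\phi$. Given $(y_t,w_t)$, the randomized forecast $I[\theta'w_t+\sigma\zeta>0]$ is wrong with probability

$$q_t(\theta,\sigma)=\Phi(-\tilde y_t\theta'w_t/\sigma).$$

We extend this to $\sigma\in\{0,\infty\}$ by continuity. For $\kappa>0$ define

$$g_\kappa(p)=-\kappa^{-1}\ln\{1-(1-e^{-\kappa})p\},\qquad L_\kappa(\theta,\sigma)=\mathrm E\,g_\kappa(q_t(\theta,\sigma)). \tag{2}$$

With $g_0(p)=p$, the value $L_0$ is the risk of the randomized forecast. For $\kappa>0$ and $\pi_\kappa=1/(1+e^\kappa)$,

$$\kappa L_\kappa(\theta,\sigma)=-\mathrm E\ln\{\pi_\kappa+(1-2\pi_\kappa)\Phi(\tilde y_t\theta'w_t/\sigma)\}-\ln(1+e^{-\kappa}). \tag{3}$$

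Minimizing $L_\kappa$ thus maximizes the expected log likelihood of a probit model whose responses are misreported with probability $\pi_\kappa$ (Hausman, Abrevaya, and Scott-Morton, 1998). Let $L_\kappa^*$ be the minimum over $\Theta\times[0,\infty]$, and let $\mathcal M_\kappa$ be the set of minimizers, or pseudo-true values. Finally, put

$$T_\kappa=\frac{\partial(\kappa L_\kappa)}{\partial\kappa}=\mathrm E\,\frac{e^{-\kappa}q_t}{1-(1-e^{-\kappa})q_t},\qquad V_\kappa=\kappa(L_\kappa-T_\kappa).$$

If the odds of an error are multiplied by $e^{-\kappa}$, then $T_\kappa$ is the new error rate and $V_\kappa$ is the mean Kullback–Leibler divergence of the change. Hence $V_\kappa>0$ for $\sigma>0$, and $V_\kappa\to0$ as $\sigma\to0$.

We say that a random sequence of rules $b$ **has the $\kappa$-probit limit** if the distance from

$$\Big(\theta,\ \ s|\beta|_2,\ \ R(b),\ \ R_N(b),\ \ |b|_0\,\frac{\ln N}{N}\Big)$$

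to the set

$$\Big\{\Big(\theta,\ \sigma,\ L_0(\theta,\sigma),\ T_\kappa(\theta,\sigma),\ \frac{V_\kappa(\theta,\sigma)}{a-1}\Big):(\theta,\sigma)\in\mathcal M_\kappa\Big\} \tag{4}$$

tends to zero in probability. The constants $s$ and $a$ are given in Assumption 3 below. When the pseudo-true value is unique, all five quantities converge.

## 3. NOTATION AND ASSUMPTIONS

We write $|\cdot|_0$ for the number of nonzero entries and $|\cdot|_2$ for the Euclidean norm. Let $\Theta^+$ be $\Theta$ without the bound on the intercept, and let $\iota=(1,0,\ldots,0)'$. The letter $c$ denotes constants that do not depend on $N$ or $b$.

**Assumption 1.** The process $(y_t,w_t)$ is strictly stationary and ergodic, $\mathrm Ex_{1t}^2<\infty$, and the entries of $x_{2t}$ lie in $[-1,1]$. Also, $\mathrm{cov}(y_t,w_t)\neq0$, and some $\theta\in\Theta^+$ has smaller risk than both constant forecasts.

**Assumption 2.** Given the other components of $w_t$, the pair $(y_t,x_{1t})$ has a density on $\{0,1\}\times\Re$ that is positive, uniformly bounded, and continuous in $x_{1t}$.

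Neither assumption requires model (1) or a mixing rate. Assumption 2 makes $L_\kappa$ continuous, so $\mathcal M_\kappa$ is nonempty and compact.

**Assumption 3.** The $\xi_{tj}$ are i.i.d. over $t$ and $j$ and independent of the process $(y_t,w_t)$. They have an atomless law on $[-1,1]$ with mean zero and variance $s^2$. Moreover, $\ln K/\ln N\to a\in(1,\infty)$.

**Assumption 4.** The bound on the intercept does not bind: $L_\kappa\ge L_\kappa^*$ on $\Theta^+\times[0,\infty]$ for all $\kappa\ge0$.

Each theorem uses Assumption 4 only at zero and at its own value of $\kappa$. The next result shows that the assumption is mild, and that a probit limit is never risk consistent.

**PROPOSITION 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Assumption 4 holds for all sufficiently large $C_0$.*

*(ii) For every $\theta\in\Theta^+$ and $\kappa>0$, we have $L_\kappa(\theta,\sigma)<R(\theta)$ for all small $\sigma>0$.*

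*(iii) Under Assumption 4, $R^*=L_0^*=\min_{\bar\Omega}R<1/2$. For every $\kappa>0$ we have $L_\kappa^*<g_\kappa(1/2)$, and each $(\theta,\sigma)\in\mathcal M_\kappa$ satisfies*

$$0<\sigma<\infty,\qquad T_\kappa(\theta,\sigma)<L_\kappa^*<R^*<L_0(\theta,\sigma). \tag{5}$$

## 4. PENALIZED EMPIRICAL RISK MINIMIZATION

We begin with a penalty of the order used in Schwarz's criterion, since this is the order that a variable selection prior turns out to impose.

**THEOREM 1** (Limit of penalized minimization). *Suppose Assumptions 1–4 hold, and let $\lambda_0>0$. Any measurable minimizer over $\bar\Omega$ of*

$$R_N(b)+\lambda_0\frac{\ln N}{N}|b|_0$$

*has the $\kappa$-probit limit with $\kappa=(a-1)/\lambda_0$.*

The limit (4) does not depend on the law of the irrelevant regressors. As the penalty weakens, the misclassification rate vanishes and ordinary probit is recovered. Let $Q(\theta,\sigma)=-\mathrm E\ln\Phi(\tilde y_t\theta'w_t/\sigma)$, and let $Q^*$ be its minimum over $\Theta\times[0,\infty]$.

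**PROPOSITION 2.** *Under Assumptions 1, 2, and 4, $\kappa L_\kappa^*\to Q^*\in(0,\ln2)$ as $\kappa\to\infty$, and every limit point of $\mathcal M_\kappa$ minimizes $Q$.*

Thus, if $N\to\infty$ and then $\lambda_0\to0$, maximum score inherits any misspecification bias of probit. If (1) holds with coefficients in $\Theta$ on the core, then in this iterated limit $\Phi(\theta'w_t/(s|\beta|_2))$ is the true choice probability.

The error cannot in general be repaired by deleting the irrelevant regressors after the fit, even if they could all be identified.

**PROPOSITION 3.** *Let $w_t'=(1,x_{1t},y_{t-1})$ and $y_t=I[x_{1t}+u_t>0]$, where all $x_{1t}\sim N(\mu,1)$ and $u_t\sim N(0,1)$ are independent and $\mu\ne0$. Take $C_0$ large enough for Assumption 4. Then, for every $\kappa>0$,*

$$\min\{R(\theta):(\theta,\sigma)\in\mathcal M_\kappa\}>R^*.$$

## 5. THE GIBBS POSTERIOR

For a prior $\Pi$ and a fixed inverse temperature $\psi>0$, the Gibbs posterior is proportional to $e^{-N\psi R_N(b)}\Pi(db)$. Statements about a posterior draw refer to the joint law of the data and the draw.

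### 5.1. The Priors

We use the uniform scheme of Jiang and Tanner (2010, Sect. 5.1). The model size $m$ has probabilities $f(m)$ on $\{1,\ldots,v\}$. The variable $x_{1t}$ enters with a random sign. The other $m-1$ variables are a uniformly chosen subset of the remaining candidates, with independent coefficients uniform on their ranges. The prior is *unrestricted* if $v=K+d$.

We consider four families $f$, each with fixed parameters and truncated at $v$, and attach an index $h$ to each:

- uniform or geometric: $h=0$;
- Poisson: $h=1$;
- $f(m)\propto K^{-Am}$ with $A>0$: $h=Aa$.

The first three are those of Jiang and Tanner's Proposition 2. The last is a complexity prior of the type used by Castillo, Schmidt-Hieber, and van der Vaart (2015). In each case,

$$\ln f(m)=-hm\ln N+o(N) \tag{6}$$

uniformly over $m\le v$ with $m=O(N/\ln N)$.

### 5.2. The Limit under an Unrestricted Prior

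**THEOREM 2** (Limit of the Gibbs posterior). *Suppose Assumptions 1–4 hold and the prior is unrestricted. Put*

$$\kappa=\psi\,\frac{a-1}{a-\frac12+h},\qquad \bar\kappa=\psi\,\frac{a-1}{a-1+h}. \tag{7}$$

*(i) If $L_\kappa^*<g_{\bar\kappa}(1/2)$, a posterior draw has the $\kappa$-probit limit.*

*(ii) If $L_\kappa^*>g_{\bar\kappa}(1/2)$, a posterior draw satisfies $|\beta|_2\to\infty$ and $R(b)\to1/2$ in probability.*

Formula (7) has a simple reading. Choosing one more irrelevant regressor supplies $(a-1)\ln N$ units of entropy with which to reshape the in-sample distribution of $\beta'\xi_t$. The prior charges $(a-1)\ln N$ for naming the variable, $\frac12\ln N$ for giving it a coefficient of size about $N^{-1/2}$, and $h\ln N$ for enlarging the model. The ratio of supply to charge is $\kappa/\psi$. In case (ii), the posterior avoids the second charge by accepting large coefficients, which drown out the core.

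Both cases occur. Since $g_{\bar\kappa}(1/2)\ge1/2-\psi/8$, case (i) holds whenever $\psi\le4-8R^*$. By Proposition 2, all large $\psi$ fall under case (i) if

$$(a-\tfrac12+h)\,Q^*<(a-1+h)\ln2,$$

and under case (ii) if the inequality is reversed. With a uniform or geometric prior, the critical exponent is

$$a_c=1+\frac{Q^*}{2(\ln2-Q^*)}.$$

At low temperature, the posterior therefore approximates ordinary probit when $a>a_c$. It tosses a coin when there are *fewer* irrelevant regressors, $1<a<a_c$.

### 5.3. How Large the Cap May Be

**THEOREM 3** (Necessary and sufficient truncation). *Suppose Assumptions 1–4 hold, and let $b$ be a posterior draw for any of the above priors, with $v\ge d$ and any $\psi>0$.*

*(i) If $v\ln N/N\to0$, then $R(b)\to R^*$ in probability.*

*(ii) Along any subsequence on which $v\ln N/N$ stays away from zero, $P[R(b)>R^*+\varepsilon]\to1$ for some $\varepsilon>0$.*

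Part (ii) holds even when (1) is correctly specified, and however large the constant $A$ is. It does not conflict with Jiang and Tanner (2010), whose caps fall under part (i).

## 6. DISCUSSION

The closest earlier work concerns worst cases. Grünwald and Langford (2007) construct a countable family of classifiers on which Bayesian and description length methods are inconsistent. Zhu and Srebro (2025) determine the worst limiting error of description length penalties over all distributions and discrete priors. Zhu, Ohannessian, and Srebro (2026) study overfitting by PAC-Bayes rules, which are Gibbs posteriors with a self-tuned temperature. Manoj and Srebro (2023) show that, under random label noise, the shortest interpolating program predicts like a draw from the conditional law of the label.

Our results concern ordinary linear rules and standard priors. They give inconsistency for every process satisfying Assumptions 1–4, and they identify the limit for each process. To our knowledge, the probit limit, formula (7), and the phase boundary are new. The positive results of Chen and Lee (2018, 2021) for subset selection concern small models or much heavier penalties.

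Several tools are borrowed. The transform $g_\kappa$ is that of Catoni (2007). Lemma A.2 picks one column from each of many pools, as in the sparse regression codes studied by Venkataramanan and Tatikonda (2017). They, and Gamarnik and Zadik (2017), use restricted second moments to analyze linear fits by pure noise. Combining a weak second moment bound with concentration is due to Frieze (1990). The concentration of the posterior on near-minimizers of a penalized risk parallels freezing in Derrida's (1981) random energy model.

Some questions remain open:

1. The irrelevant regressors here are serially independent. We conjecture that serial correlation among them produces a probit criterion with serially correlated disturbances.
2. Ordinary probit is obtained only as an iterated limit. We have not proved that the sparsest rule with no training errors has this limit.
3. The theorems describe the exact posterior. A Markov chain started at a small model may take very long to reach the states that dominate it.

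## APPENDIX

The function $g_\kappa$ is increasing, convex, and Lipschitz on $[0,1]$, and it fixes both endpoints. For $\kappa>0$ and $0<p<1$, it satisfies $p-\kappa/8\le g_\kappa(p)<p$, the first inequality being Hoeffding's lemma. A Bernoulli$(p)$ variable $X$ satisfies $\mathrm E\,e^{\kappa\{g_\kappa(p)-X\}}=1$.

**Proof of Proposition 1.** (i) Let $\bar p=P(y_t=1)$ and $\bar L_\kappa(u)=\bar p\,g_\kappa(1-u)+(1-\bar p)g_\kappa(u)$. We claim that

$$\inf_{\Theta^+\times[0,\infty]}L_\kappa<\min_{0\le u\le1}\bar L_\kappa(u). \tag{A.1}$$

If the minimum is attained at an endpoint, this follows from the last part of Assumption 1. Otherwise it is attained at some $u=\Phi(\alpha)$. For $\theta\in\Theta$ and $\tau\ne0$, the index $\alpha+\tau\theta'w_t$ has the form $\theta_+'w_t/\sigma$ with $\theta_+\in\Theta^+$. By the first-order condition for $u$, the derivative of its criterion at $\tau=0$ is

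$$-\phi(\alpha)\{g_\kappa'(u)+g_\kappa'(1-u)\}\,\mathrm{cov}(y_t,\theta'w_t).$$

This is nonzero for some $\theta$, because $\Theta$ spans $\Re^d$, and (A.1) follows. Since $\mathrm Ex_{1t}^2<\infty$, the same argument applies with $-\ln(1-p)$ in place of $g_\kappa(p)$, that is, to $Q$.

Suppose no $C_0$ satisfies Assumption 4. Then there are $\kappa_i$ and $(\theta_i,\sigma_i)$, with intercepts exceeding $i$ in absolute value, that beat under $L_{\kappa_i}$ every point with intercept in $[-i,i]$. Along a subsequence, $\kappa_i\to\kappa\in[0,\infty]$ and $\Phi(\theta_i'w_t/\sigma_i)$ tends pointwise to a constant. If $\kappa<\infty$, passing to the limit contradicts (A.1). If $\kappa=\infty$, multiplying by $\kappa_i$ and using Fatou's lemma contradicts the version for $Q$.

(ii) By Assumption 2, $\tilde y_t\theta'w_t$ has a bounded, continuous, positive density $\rho$. A change of variables and dominated convergence give

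$$\lim_{\sigma\downarrow0}\frac{L_\kappa(\theta,\sigma)-R(\theta)}{\sigma}=\rho(0)\int_0^\infty\{g_\kappa(\Phi(u))+g_\kappa(\Phi(-u))-1\}\,du<0.$$

(iii) By Assumption 4, $R(\theta+\alpha\iota)\ge L_0^*$ for all $\alpha$, and by (A.1) the inequality is strict for large $|\alpha|$. Also by (A.1), $L_\kappa^*<g_\kappa(1/2)=L_\kappa(\theta,\infty)$ for $\kappa\ge0$. Since $L_0(\theta,\sigma)=\mathrm ER(\theta+\sigma\zeta\iota)$ for finite $\sigma$, we get $L_0(\theta,\sigma)>L_0^*$ for all $\theta\in\Theta^+$ and $\sigma>0$. Hence $L_0^*=R^*$. Likewise $R(b)=\mathrm ER(\theta+\beta'\xi_t\iota)\ge R^*$. The rest follows from (ii) and $V_\kappa>0$. ■

**Proof of Proposition 2.** The continuous functions $\kappa L_\kappa$ increase to $Q$ on a compact set. Suppose $\kappa_i\to\infty$ and points of $\mathcal M_{\kappa_i}$ converge to $(\theta,\sigma)$. For every fixed $\kappa'$,

$$\kappa'L_{\kappa'}(\theta,\sigma)\le\lim_i\kappa_iL_{\kappa_i}^*\le Q^*.$$

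Letting $\kappa'\to\infty$ proves both convergence statements. Next, $Q^*\ge L_1^*>0$. Finally, Assumption 4 gives $\kappa L_\kappa^*\le\inf_{\Theta^+\times[0,\infty]}Q$, which is below $\ln2$ by (A.1) for $Q$. ■

**Proof of Proposition 3.** Assumptions 1 and 2 hold, and only $\theta=(0,1,0)'$ attains $R^*$. By compactness it suffices to exclude this $\theta$ from $\mathcal M_\kappa$. Suppose it occurs, with scale $\sigma\in(0,\infty)$. Put $F=\pi_\kappa+(1-2\pi_\kappa)\Phi$ and

$$m(x)=\frac{F'(x/\sigma)}{F(x/\sigma)\{1-F(x/\sigma)\}}\{\Phi(x)-F(x/\sigma)\}.$$

The function $m$ is odd. Its last factor vanishes at zero, and the derivative of that factor has at most one positive zero. By Rolle's theorem, $m$ has at most one positive zero. By (3), the first-order conditions for the intercept and the scale are

$$\int_0^\infty m(x)\phi(x)\sinh(\mu x)\,dx=0,\qquad\int_0^\infty m(x)\phi(x)\,x\cosh(\mu x)\,dx=0.$$

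The second forces $m$ to change sign at a unique $x_0>0$. Together they give

$$\int_0^\infty m(x)\phi(x)\,x\cosh(\mu x)\Big\{\frac{\tanh\mu x}{x}-\frac{\tanh\mu x_0}{x_0}\Big\}dx=0.$$

Since $\tanh(\mu x)/x$ is strictly monotone, the integrand has one strict sign away from $x_0$. This is a contradiction. ■

We now prepare for the theorems, under Assumptions 1–4. Let $r(b)$ be the smallest integer exceeding $|\beta|_2$. Let $G(b)=\{j:|\beta_j|>N^{-1/4}|\beta|_2\}$, so that $|G(b)|\le\sqrt N$. Define

$$\nu(b)=|\beta|_0\frac{\ln N}{N},\qquad\tilde R_\kappa(b)=R_N(b)+\frac{a-1}{\kappa}\nu(b),$$

$$\Lambda_\kappa(b)=\mathrm E\,g_\kappa\big(\mathrm E[\ell_t(b)\mid y_t,w_t,(\xi_{tj})_{j\in G(b)}]\big).$$

Then $\Lambda_0=R$, and Jensen's inequality gives

$$\Lambda_\kappa(b)\ge g_\kappa(R(b))\ge R(b)-\kappa/8. \tag{A.2}$$

Since $|\beta_j|\le C$, the Berry–Esseen theorem puts the distribution function of $\beta'\xi_t$ within $c/|\beta|_2$ of that of $N(0,s^2|\beta|_2^2)$. Hence

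$$\big|\mathrm E[\ell_t(b)\mid y_t,w_t]-\tfrac12\big|\le c(1+|x_{1t}|)/|\beta|_2, \tag{A.3}$$

$$P[\,|b'z_t|\le\eta\,r(b)]\le c\sqrt\eta\qquad(0<\eta\le1). \tag{A.4}$$

For (A.4), use the density of $x_{1t}$ when $r(b)\le\eta^{-1/2}$, and the normal approximation otherwise. Finally, uniformly over $k=O(N/\ln N)$,

$$(cN/k)^k=e^{o(N)},\qquad\binom Kk=N^{(a-1)k}e^{o(N)}. \tag{A.5}$$

From now on, $\eta=(\ln N)^{-1/4}$.

**LEMMA A.1** (Limit on the fit). *Fix $\bar\nu<\infty$. The set $\{b:\nu(b)\le\bar\nu\}$ has a finite, data-dependent partition into cells $\mathcal C$ with the following properties. On each cell, $r=r(b)$ and the support of $\beta$ are constant, and $\beta$ stays in a cube of side $2r/\sqrt N$. For every $\kappa>0$,*

$$\sum_{\mathcal C}\sup_{b\in\mathcal C}\exp[\kappa N\{\Lambda_\kappa(b)-\tilde R_\kappa(b)\}]\le e^{o_P(N)}. \tag{A.6}$$

*In particular, $\Lambda_\kappa\le\tilde R_\kappa+o_P(1)$ uniformly on this set.*

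**Proof.** *Rounding.* Let $S$ be the support of $\beta$, and put $k=|S|$, $r=r(b)$, and $G=G(b)$. Round every coefficient except that of $x_{1t}$ to an adjacent multiple of $r/\sqrt N$, independently and without bias. Call the result $b^\circ$. The regressors concerned are bounded by one, so for every $z$ Chebyshev's inequality bounds the probability of

$$|(b^\circ-b)'z|>\eta r$$

by $(k+d)/(N\eta^2)=o(1)$. For some outcome $b^\circ$, therefore, both the sample frequency and the population probability of this event are at most twice that bound. Choose the first such outcome in a fixed order. Give $b$ the label $(S,G,r,b^\circ)$, and let each cell consist of the rules with a given label.

The possible labels belong to a nonrandom list. Given $S$, there are at most $2^k$ choices of $G$, and polynomially many choices of $r$ and $\theta^\circ$. The vector $\sqrt N\beta^\circ/r$ is a point of $\mathbb Z^k$ with norm at most $2\sqrt N$. A volume comparison shows that there are at most $(cN/k)^{k/2}$ such points. By (A.5),

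$$\sum_{\text{labels}}N^{-(a-1)|S|}\le e^{o(N)}. \tag{A.7}$$

For each label, put

$$\ell_t^\circ=I[\tilde y_tb^{\circ\prime}z_t<-\eta r],\qquad p_t=\mathrm E[\ell_t^\circ\mid y_t,w_t,(\xi_{tj})_{j\in G}].$$

By the choice of $b^\circ$, by (A.4), and by the Lipschitz property of $g_\kappa$, we have uniformly in $b$

$$R_N(b)\ge N^{-1}\sum_t\ell_t^\circ-o(1),\qquad\Lambda_\kappa(b)=\mathrm E\,g_\kappa(p_t)+o(1), \tag{A.8}$$

where the expectation treats the label as fixed.

*A uniform law of large numbers.* The irrelevant regressors are identically distributed. The sequence $(p_t)$ therefore depends on $G$, $r$, and the list of coefficient values, but not on the positions in $S\setminus G$. There are only $(K+1)^{\sqrt N}e^{o(N)}=e^{o(N)}$ such sequences. Given the core data, the $g_\kappa(p_t)$ are independent. Hoeffding's inequality and a union bound show that their average is within $o_P(1)$ of its conditional mean, uniformly over labels.

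The conditional mean of $g_\kappa(p_t)$ has the form $\Psi(y_t,\theta^{\circ\prime}w_t)$, where $\Psi$ takes values in $[0,1]$ and is monotone in its second argument. Consider the sets $\{y=j,\ \theta'w\in H\}$, where $H$ is a half-line and $\theta$ is bounded, with coefficient $\pm1$ on $x_1$. They have finite $L_1$ bracketing numbers, because $x_{1t}$ has a bounded conditional density and the other regressors are bounded. The ergodic theorem thus holds uniformly over these sets and, by taking mixtures, over all such $\Psi$. Uniformly over labels, then,

$$N^{-1}\sum_tg_\kappa(p_t)=\mathrm E\,g_\kappa(p_t)+o_P(1). \tag{A.9}$$

*Summation.* Given the core data and the columns in $G$, the $\ell_t^\circ$ are independent Bernoulli$(p_t)$ variables. So $\exp[\kappa\sum_t\{g_\kappa(p_t)-\ell_t^\circ\}]$ has mean one. Sum these variables over labels with the weights in (A.7), and apply Markov's inequality. Together with (A.8) and (A.9), this gives (A.6). ■

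**LEMMA A.2** (Attaining the limit). *Fix $\theta\in\Theta$, $\sigma\in(0,\infty]$, and $\kappa>0$. Let $k$ be the integer part of $V_\kappa(\theta,\sigma)N/\{(a-1)\ln N\}$. Put $\gamma=\sigma/(s\sqrt k)$ if $\sigma<\infty$, and $\gamma=C/2$ otherwise. There is a data-dependent set $S$ of $k$ columns such that the rule with core coefficients $\theta$ and $\beta_j=\gamma I[j\in S]$ has*

$$R_N\le T_\kappa(\theta,\sigma)+o_P(1).$$

*The same bound holds for the uniform average of $R_N$ over the box in $\bar\Omega$ obtained by moving the continuous core coefficients, and those on $S$, by at most $\gamma\sqrt{k/N}$ each.*

**Proof.** Condition on the core data. Form $k$ disjoint pools of $n=\lfloor K/k\rfloor$ columns, so that $k\ln n=NV_\kappa+o(N)$. For a set $S$ with one column from each pool, let

$$\ell_t^+(S)=I\Big[\tilde y_t\Big(\theta'w_t+\gamma\sum_{j\in S}\xi_{tj}\Big)\le\eta\gamma\sqrt k\Big],\qquad Y=\min_S\sum_t\ell_t^+(S).$$

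It suffices to show that $Y/N\le T_\kappa+o_P(1)$. Indeed, within the box, the core coefficients change the index by $o(\eta\gamma\sqrt k)$. The other coefficients change it by a centered variable with variance at most $\gamma^2k^2/N=o(\eta^2\gamma^2k)$, so Chebyshev's inequality gives the claim about the box.

Let $p_t=\mathrm E\,\ell_t^+(S)$. The Berry–Esseen and ergodic theorems give $N^{-1}\sum_t|p_t-q_t(\theta,\sigma)|\to0$ for almost every core path. Let $P$ be the law of an $N\times k$ array of irrelevant regressors, and let $\tilde P$ have $P$-density

$$W=\exp\Big[\kappa\sum_t\{g_\kappa(p_t)-\ell_t^+\}\Big].$$

Under $\tilde P$ the rows are independent and the columns are exchangeable. By the ergodic theorem,

$$\tilde{\mathrm E}\sum_t\ell_t^+=NT_\kappa+o(N),\qquad\tilde{\mathrm E}\ln W=NV_\kappa+o(N).$$

For $A\subset\{1,\ldots,k\}$, let $W_A$ be the marginal density of the columns in $A$. Under $\tilde P$, $\ln W_A$ is a sum of $N$ independent terms in $[-\kappa,\kappa]$. Put $D_j=\tilde{\mathrm E}\ln W_A$ for $|A|=j$.

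The increment $D_{j+1}-D_j$ is the mean divergence of the conditional law of one column, given $j$ others, from its law under $P$. It is nondecreasing in $j$, by exchangeability and convexity of the divergence (this is the argument behind Han's, 1978, inequality). Since $D_0=0$,

$$D_j\le(j/k)D_k\le j\ln n+o(N).$$

Fix $\varepsilon>0$, and let $\mathcal E$ be the event that

$$\sum_t\ell_t^+\le N(T_\kappa+\varepsilon)\quad\text{and}\quad W_A\le n^{|A|}e^{\varepsilon N}\ \text{ for all }A.$$

Hoeffding's inequality and a union bound over the $2^k=e^{o(N)}$ sets $A$ give $\tilde P(\mathcal E)\to1$.

Let $X$ be the average of $WI[\mathcal E]$ over the $n^k$ choices of $S$, so that $\mathrm EX\to1$. Consider the pairs of choices that agree exactly in the pools $A$. They form a fraction at most $n^{-|A|}$ of all pairs. The two terms of such a pair are conditionally independent given the shared columns. Their common conditional mean is at most $n^{|A|}e^{\varepsilon N}$ and has expectation at most one. The product of the two terms therefore has mean at most $n^{|A|}e^{\varepsilon N}$.

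Summing over $A$ gives $\mathrm EX^2\le2^ke^{\varepsilon N}$. For large $N$,

$$P[Y\le N(T_\kappa+\varepsilon)]\ge P[X>0]\ge(\mathrm EX)^2/\mathrm EX^2\ge e^{-2\varepsilon N}.$$

Changing one row of the full $N\times K$ array changes $Y$ by at most one. McDiarmid's inequality bounds each tail of $Y-\mathrm EY$ at distance $u$ by $e^{-2u^2/N}$. The lower tail bound forces $\mathrm EY\le N(T_\kappa+\varepsilon+\sqrt\varepsilon)$. As $\varepsilon$ is arbitrary, the upper tail bound completes the proof. ■

**LEMMA A.3** (Identification). *Let $\kappa>0$, and let $b_N\in\bar\Omega$ be nonrandom rules, indexed by any sequence $N\to\infty$.*

*(a) If $\limsup\Lambda_\kappa(b_N)\le L_\kappa^*$, then along a subsequence $(\theta_N,s|\beta_N|_2)$ converges to some $(\theta,\sigma)\in\mathcal M_\kappa$, and $\Lambda_{\kappa'}(b_N)\to L_{\kappa'}(\theta,\sigma)$ for all $\kappa'\ge0$. In particular, $\inf_{\bar\Omega}\Lambda_\kappa\ge L_\kappa^*-o(1)$.*

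*(b) If $R(b_N)\to R^*$, then $\Lambda_\kappa(b_N)\to R^*$.*

**Proof.** In both cases $|\beta_N|_2$ is bounded, by (A.2), (A.3), and Proposition 1(iii). Split $\beta_N'\xi_t=U_N+U_N'$, where $U_N$ collects the terms in $G(b_N)$. Along a subsequence, $\theta_N\to\theta$, $\mathrm{var}(U_N')\to\sigma^2$, $\mathrm{var}(U_N)$ converges, and $U_N\to U$ in law. The coefficients in $U_N'$ tend uniformly to zero, so Lindeberg's theorem gives $U_N'\to\sigma\zeta$ in law.

Represent these two limits almost surely, independently of each other and of the core. The limiting index is almost surely nonzero, so dominated convergence gives

$$\Lambda_{\kappa'}(b_N)\to\mathrm E\,L_{\kappa'}(\theta+U\iota,\sigma)\qquad(\kappa'\ge0). \tag{A.10}$$

(a) By Assumption 4, $L_\kappa(\theta+U\iota,\sigma)=L_\kappa^*$ almost surely. Proposition 1(ii) then gives $\sigma>0$.

Since $|\Phi(u+iu')-\Phi(u)|\le|u'|e^{u'^2/2}$, the function $g_\kappa\circ\Phi$ has a bounded holomorphic extension to a strip around the real line. Hence $\alpha\mapsto L_\kappa(\theta+\alpha\iota,\sigma)$ is real analytic. Its limits at $\pm\infty$ exceed $L_\kappa^*$ by (A.1), so $U$ is confined to a countable set.

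If $\max_j|\beta_{Nj}|$ did not tend to zero, $U$ would have a nonzero multiple of $\xi_{t1}$ as an independent summand, and would be atomless. So the maximum tends to zero, and $U$ is centered normal with variance $\lim\mathrm{var}(U_N)$. This variance must be zero. Thus $U=0$ and $s|\beta_N|_2\to\sigma$, and (A.10) gives the claim.

(b) The proof of Proposition 1(iii) shows that $L_0>R^*$ on $\Theta^+$ whenever $\sigma>0$. So (A.10) with $\kappa'=0$ forces $\sigma=0$. There $L_\kappa=L_0$, whence $\Lambda_\kappa(b_N)\to R^*$ along the subsequence. The argument applies to every subsequence. ■

**LEMMA A.4.** *Any random sequence with $\tilde R_\kappa(b)\le L_\kappa^*+o_P(1)$ has the $\kappa$-probit limit.*

**Proof.** With probability tending to one, $\nu(b)\le\kappa/(a-1)$. By Lemma A.1, $\Lambda_{\kappa'}(b)\le\tilde R_{\kappa'}(b)+o_P(1)$ for every $\kappa'>0$. Any subsequence has a further one along which these remainders, for $\kappa$ and all rational $\kappa'$, and the remainder in the hypothesis, vanish almost surely.

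Fix such a sample path. By Lemma A.3(a), every limit point of $(\theta,s|\beta|_2,R,R_N,\nu)$ has the form $(\theta,\sigma,L_0(\theta,\sigma),T,\nu_0)$, where $(\theta,\sigma)\in\mathcal M_\kappa$ and

$$\kappa'L_{\kappa'}(\theta,\sigma)\le\kappa'T+(a-1)\nu_0\qquad\text{for all }\kappa'>0.$$

By hypothesis, equality holds at $\kappa'=\kappa$. The right side is therefore the tangent line of the left side at $\kappa$. This gives $T=T_\kappa(\theta,\sigma)$ and $(a-1)\nu_0=V_\kappa(\theta,\sigma)$. ■

**Proof of Theorem 1.** The objective differs from $\tilde R_\kappa$ by at most $\lambda_0d\ln N/N$. Lemma A.2, applied at a point of $\mathcal M_\kappa$, gives

$$\min\tilde R_\kappa\le T_\kappa+V_\kappa/\kappa+o_P(1)=L_\kappa^*+o_P(1).$$

Now apply Lemma A.4. ■

**Proof of Theorem 2.** Write $Z(F)=\int_Fe^{-N\psi R_N}d\Pi$. Steps 1–3 hold for any cap $v$, provided in Step 1 that $v\ge k+d$. By (6) and (A.5), a given admissible model with $k=O(N/\ln N)$ irrelevant regressors has prior probability

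$$N^{-(a-1+h)k}e^{o(N)}. \tag{A.11}$$

*Step 1: Lower bounds.* For $0<\sigma<\infty$, the box in Lemma A.2 has prior mass

$$N^{-(a-1/2+h)k}e^{o(N)}=\exp\{-N\psi V_\kappa/\kappa+o(N)\}.$$

Jensen's inequality on the box gives

$$Z(\bar\Omega)\ge\exp\{-N\psi L_\kappa(\theta,\sigma)-o_P(N)\}. \tag{A.12}$$

For $\sigma=\infty$, with $\bar\kappa$ in place of $\kappa$, the box has mass $N^{-(a-1+h)k}e^{o(N)}$. In the same way,

$$Z(\bar\Omega)\ge\exp\{-N\psi g_{\bar\kappa}(1/2)-o_P(N)\}. \tag{A.13}$$

*Step 2: Large models.* Fix $B<\infty$. Given $|\beta|_0=k$, the prior probability of $|\beta|_2\le B$ is at most $(cB/\sqrt k)^k$. For large $N$, therefore,

$$\Pi[\nu>\bar\nu,\ |\beta|_2\le B]\le e^{-\bar\nu N/3}.$$

If $h>0$, the tail of $f$ also gives $\Pi[\nu>\bar\nu]\le e^{-h\bar\nu N/2}$. Since $Z(\bar\Omega)\ge e^{-N\psi}$, we can fix $\bar\nu$ so large that these sets have vanishing posterior probability.

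*Step 3: Bounded norm.* Let $F\subset\{\nu\le\bar\nu,\ |\beta|_2\le B\}$, possibly depending on the data. By (A.11), a cell of Lemma A.1 that meets $F$ has prior mass at most $N^{-(a-1/2+h)k}e^{o(N)}$. By (7) and (A.6),

$$\begin{aligned}Z(F)&\le e^{o(N)}\sum_{\mathcal C}\sup_{\mathcal C\cap F}e^{-N\psi\tilde R_\kappa}\\&\le\exp\Big[-N\inf_F\{\kappa\Lambda_\kappa+(\psi-\kappa)\tilde R_\kappa\}+o_P(N)\Big].\end{aligned} \tag{A.14}$$

Since $\psi>\kappa$ and $\tilde R_\kappa\ge\Lambda_\kappa-o_P(1)$, it follows that

$$Z(F)\le\exp\Big[-N\psi\inf_F\Lambda_\kappa+o_P(N)\Big]. \tag{A.15}$$

*Step 4: Large norm.* Let $F_B=\{|\beta|_2>B\}$, intersected with $\{\nu\le\bar\nu\}$ if $h>0$. We claim that, with $c$ independent of $B$,

$$Z(F_B)\le\exp[-N\psi\{g_{\bar\kappa}(1/2)-c/B\}+o_P(N)]. \tag{A.16}$$

If $h>0$, bound the mass of each cell by (A.11) alone. Step 3 then gives (A.15) with $\bar\kappa$ in place of $\kappa$, and (A.16) follows from (A.2) and (A.3).

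If $h=0$, then $\bar\kappa=\psi$. Given the core data, $e^{-N\psi R_N(b)}$ has mean

$$\exp\Big\{-\psi\sum_tg_\psi(\mathrm E[\ell_t(b)\mid y_t,w_t])\Big\}.$$

Now (A.16) follows from (A.3), the ergodic theorem, and Markov's inequality.

*Step 5: Conclusion.* In case (i), apply (A.12) at a point of $\mathcal M_\kappa$. For large $B$, (A.16) shows that $F_B$ has vanishing posterior probability. By (A.14) and Lemma A.3(a), so does

$$\{\nu\le\bar\nu,\ |\beta|_2\le B,\ \tilde R_\kappa\ge L_\kappa^*+\varepsilon\}$$

for every $\varepsilon>0$. With Step 2, this gives $\tilde R_\kappa(b)\le L_\kappa^*+o_P(1)$, and Lemma A.4 applies.

In case (ii), compare (A.13) with (A.15), using Lemma A.3(a) and Step 2. For every $B$, the set $\{|\beta|_2\le B\}$ has vanishing posterior probability. Hence $|\beta|_2\to\infty$, and $R(b)\to1/2$ by (A.3). ■

**Proof of Theorem 3.** Let $\theta^*\in\Theta$ attain $R^*$.

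(i) On the support of the prior, $\nu=o(1)$. Lemma A.1 and (A.2), with arbitrarily small $\kappa$, give $R_N\ge R-o_P(1)$ uniformly there. Hence

$$Z(\{R>R^*+2\varepsilon\})\le\exp\{-N\psi(R^*+2\varepsilon)+o_P(N)\}.$$

A small fixed neighborhood of $\theta^*$, with $\beta=0$, has prior mass $e^{o(N)}$ and risk below $R^*+\varepsilon$. Jensen's inequality and the ergodic theorem give $Z(\bar\Omega)\ge\exp\{-N\psi(R^*+\varepsilon)-o_P(N)\}$. The ratio of the two bounds tends to zero in probability.

(ii) Take $\kappa$ from (7). By Proposition 1(ii), and because $V_\kappa(\theta^*,\sigma)\to0$ as $\sigma\to0$, we can fix $\sigma>0$ such that

$$L_\kappa(\theta^*,\sigma)=R^*-2\delta\quad\text{with }\delta>0,$$

and such that $k+d\le v$ in Lemma A.2 for large $N$. Then (A.12) applies.

By (A.3) and Lemma A.3(b), there are $\varepsilon>0$ and $B<\infty$ such that, for large $N$, every rule with $R(b)\le R^*+\varepsilon$ has $|\beta|_2\le B$ and $\Lambda_\kappa(b)\ge R^*-\delta$. By Step 2, (A.12), and (A.15), these rules have posterior probability at most $e^{-N\psi\delta+o_P(N)}+o(1)$. ■
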